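# Multiplication Algebras among Generalized Sobolev Spaces with Differential Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classical Sobolev space $\mathcal H^n(\mathbb R^d)$ is closed under pointwise multiplication exactly when it has a reproducing kernel. We ask what replaces this rule for the generalized Sobolev space $\mathrm H_{\mathbf P}(\mathbb R^d)$ of a finite vector $\mathbf P$ of constant-coefficient differential operators. For $d\le2$ and arbitrary $\mathbf P$ we prove that the space is an algebra if and only if it has a reproducing Green function $G$ and contains the reproducing-kernel Hilbert space of $G^2$. Equivalently, Wermer's classical sufficient condition is also necessary. We show that this fails in every dimension $d\ge3$. When $\mathbf P$ consists of partial derivatives, we give a necessary and sufficient condition on its Newton polytope in every dimension. For arbitrary $\mathbf P$ and $d$ we determine when the high powers of $L=\mathbf P^{*T}\mathbf P$ generate algebras. All three results rest on one test of the symbol of $L$ on parallelepipeds.

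## 1 Introduction

Error bounds for kernel interpolation usually assume that the target function lies in the reproducing-kernel Hilbert space of the kernel [18]. In nonlinear problems the targets are often products of such functions, so it matters whether the space is closed under multiplication. For the classical Sobolev space $\mathcal H^n(\mathbb R^d)$ this happens exactly when $n>d/2$ (see [14]), which is also the condition for a reproducing kernel to exist.

Ye [20] attached to a vector $\mathbf P=(P_1,\dots,P_N)^T$ of differential operators with real constant coefficients the generalized Sobolev space
$$
\mathrm H_{\mathbf P}(\mathbb R^d):=\{f\in \mathrm L_2(\mathbb R^d)\text{ real-valued}:\ P_1f,\dots,P_Nf\in \mathrm L_2(\mathbb R^d)\}.
$$
Under suitable hypotheses its reproducing kernel is given by a Green function $G$ of $L=\mathbf P^{*T}\mathbf P$ (see also [4]). We study the following question: *For which $\mathbf P$ is $\mathrm H_{\mathbf P}(\mathbb R^d)$ an algebra?* A reproducing kernel is no longer enough, as Examples 5.1 and 5.2 show.

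The standard sufficient condition goes back to Wermer [19]; see [2] for its use in Hörmander's spaces. Its analogue for sequences is necessary under a monotonicity hypothesis [8], but not for general weights [5]. Weighted convolution algebras on groups are studied in [10]. Sufficient conditions for weights defined by Newton polytopes appear in [6]. Precise results are known for particular scales, such as spaces of mixed smoothness [13], wave-Sobolev spaces [3, 9] and the anisotropic spaces of [12]. Tao [15] developed general tools for the underlying convolution estimates, including dyadic decomposition and testing on boxes, and we use both ideas. We know of no earlier characterization for all operators in two variables, or for all Newton polytopes.

In Section 4.1 we derive a necessary *box condition* on the symbol of $L$. We then prove that it is sufficient in three situations, borderline cases included.

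- Theorem 4.2 treats every $\mathbf P$ in dimension $d\le2$. Here the box condition implies Wermer's condition, even when the symbol has deep curved valleys.
- Theorem 4.3 treats every finite family of partial derivatives in any dimension. The criterion is a piecewise linear inequality with a restriction on its cases of equality.
- Theorem 4.4 treats all sufficiently high powers of any $L$ in any dimension.

Section 5 shows the limits of these statements. Wermer's condition is not necessary in any dimension $d\ge3$, and the box condition is not sufficient for all operators in dimension $14$. We do not obtain a criterion covering every $\mathbf P$ when $d\ge3$.

## 2 Background

Let $\hat p_j$ be the symbol of $P_j$. The symbol of $L$ is the even polynomial
$$
\ell(\xi):=\sum_{j=1}^N|\hat p_j(\xi)|^2 .
$$
Appending the identity to $\mathbf P$ does not change the set $\mathrm H_{\mathbf P}(\mathbb R^d)$. We therefore assume throughout that $\inf\ell>0$. Then $\mathrm H_{\mathbf P}(\mathbb R^d)$ is a Hilbert space with $\|f\|^2=\sum_j\|P_jf\|_2^2=\int\ell|\hat f|^2$. If $1/\ell\in\mathrm L_1$, Fourier inversion shows that it is the reproducing-kernel Hilbert space $\mathcal N_G(\mathbb R^d)$ of the Green function
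$$
G(x):=(2\pi)^{-d}\int_{\mathbb R^d}\frac{e^{ix\cdot\xi}}{\ell(\xi)}\,d\xi .
$$

We write $X\lesssim Y$ for $X\le CY$, and $X\asymp Y$ if also $Y\lesssim X$. Constants may depend on $\mathbf P$, but not on the variable points, sets and functions. Length and volume are denoted by $|\cdot|$.

Call $\mathrm H_{\mathbf P}(\mathbb R^d)$ an *algebra* if it contains the product of any two of its elements. By the closed graph theorem and uniform boundedness, this is equivalent to $\|fg\|\lesssim\|f\|\|g\|$. Since $\ell$ is even, we may complexify and take Fourier transforms. The algebra property thus means that
$$
\int\ell\,|F*H|^2\lesssim\int\ell\,|F|^2\int\ell\,|H|^2\qquad\text{for all }F,H\in\mathrm L_2(\ell\,d\xi). \tag{A}
$$
*Wermer's condition* is $\ell^{-1}*\ell^{-1}\lesssim\ell^{-1}$. By evenness it reads
$$
\sup_{\zeta\in\mathbb R^d}\int_{\mathbb R^d}\frac{\ell(\zeta)}{\ell(\xi)\,\ell(\zeta+\xi)}\,d\xi<\infty. \tag{W}
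$$
It implies (A), because the Cauchy–Schwarz inequality then gives $\ell|F*H|^2\lesssim(\ell|F|^2)*(\ell|H|^2)$.

Condition (W) can also be read in terms of kernels. If $1/\ell\in \mathrm L_1$, it says that $CG-G^2$ is positive semi-definite for some $C$. By Aronszajn's inclusion theorem [1], this is equivalent to
$$
\mathcal N_{G^2}(\mathbb R^d)\subseteq\mathcal N_G(\mathbb R^d). \tag{2.1}
$$

**Example 2.1 (Sobolev splines).** Suppose that $\ell\asymp(1+|\xi|^2)^n$ with $n>d/2$, as for the Matérn functions. Then $\ell(\zeta)\lesssim\ell(\xi)+\ell(\zeta+\xi)$ and $1/\ell\in\mathrm L_1$, so (W) holds. When $d=1$, this covers every $\mathbf P$ with $1/\ell\in\mathrm L_1$.

## 3 Polynomials and Their Zero Sets

This section collects the facts about polynomials that we need. In Section 3.1 the constants depend only on the dimension and the degrees, unless stated otherwise.

### 3.1 Polynomial Inequalities

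**Lemma 3.1.** *For polynomials $p,q$ and a parallelepiped $Q$,*
$$
\max_Q|p|\asymp\frac1{|Q|}\int_Q|p|,\qquad \max_Q|pq|\asymp\max_Q|p|\,\max_Q|q| .
$$
*If $Q'\subseteq Q$ is a parallelepiped with $|Q'|\ge c|Q|$, then $\max_Q|p|\le C_c\max_{Q'}|p|$.*

These statements are affinely invariant, and on the unit cube they follow by compactness. In particular, for $y_0\in\mathbb R$, $w>0$ and $z_k\in\mathbb C$,
$$
\max_{|y-y_0|\le w}\ \prod_k|y-z_k|\asymp\prod_k\big(w+|y_0-z_k|\big). \tag{3.1}
$$

**Lemma 3.2.** *Let $g$ be a nonconstant polynomial that is positive on $\mathbb R$, and let $J$ be a compact interval or $\mathbb R$. For each root $z$ of $g$ let $y_z$ be the point of $J$ nearest to $z$. Put $r_z:=|z-y_z|$ and $J_z:=J\cap[y_z-r_z,y_z+r_z]$. Then*
$$
\int_J\frac{dy}{g(y)}\lesssim\sum_z\frac{|J_z|}{\max_{J_z}g}.
$$

*Proof.* Let $y\in J$ and let $z$ be a root nearest to $y$. We have $|y-z|\ge\max(r_z,|y-y_z|)$. Hence every $y'\in J_z$ satisfies $|y'-z'|\le3|y-z'|$ for all roots $z'$. It also satisfies $|y'-z|=|y'-\bar z|\le2r_z$. Since $z$ and $\bar z$ are distinct roots,
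$$
g(y)\gtrsim r_z^{-2}|y-z|^2\max_{J_z}g .
$$
Finally, $\int_Jr_z^2|y-z|^{-2}dy\lesssim\min(r_z,|J|)\le|J_z|$. ∎

### 3.2 Puiseux Series and Sublevel Sets

**Theorem 3.1 (Puiseux; see [7, Appendix A] and [17]).** *Let $p(x,y)$ have total degree $n$, with the coefficient of $y^n$ equal to $1$. For large $x>0$ we have $p(x,y)=\prod_{k=1}^n(y-\phi_k(x))$. Here each $\phi_k(x)=O(x)$ is a convergent series in decreasing integer powers of $x^{1/q_k}$, for some integer $1\le q_k\le n$.*

Such series may be differentiated term by term, and a nonzero one is asymptotic to its leading term. The bound $q_k\le n$ will be essential.

**Theorem 3.2 (see [16, Chapter 4]).** *Let $p$ be a real polynomial on $\mathbb R^d$. The set $\{p\le0\}$ has boundedly many connected components. Any two points of one component can be joined within it by a semialgebraic curve of bounded complexity. The bounds depend only on $d$ and $\deg p$.*

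Such a curve splits into boundedly many smooth arcs on which each coordinate of the unit tangent is monotone. On each of these arcs the unit tangent has total variation at most $2d$.

## 4 Connecting Products in Generalized Sobolev Spaces to Symbols and Green Functions

### 4.1 The Box Condition

**Definition 4.1.** The symbol $\ell$ satisfies the *box condition* if, for all $\zeta\in\mathbb R^d$ and all parallelepipeds $Q$,
$$
\ell(\zeta)\int_Q\frac{d\xi}{\ell(\xi)}\lesssim\max_{\zeta+Q}\ell . \tag{B}
$$

We often use (B) through its consequence
$$
\ell(\zeta)\,|E|\lesssim\max_E\ell\cdot\max_{\zeta+Q}\ell\qquad\text{for compact }E\subseteq Q. \tag{4.1}
$$

**Theorem 4.1.** *In every dimension,* (W) $\Rightarrow$ (A) $\Rightarrow$ (B) $\Rightarrow 1/\ell\in\mathrm L_1$. *Moreover, if $\ell^m$ satisfies* (B) *for an integer $m\ge d/2$, then*
$$
\ell(\xi+\eta)\asymp\ell(\xi)\qquad\text{for all }\xi\text{ and all }\eta\text{ in any fixed bounded set.} \tag{4.2}
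$$

*Proof.* The first implication was shown in Section 2. Assume (A). Write $Q=\xi_0+Q_0$ with $Q_0=-Q_0$, and put $\mu:=\int_Q1/\ell$. Take
$$
F:=\mathbf 1_{-Q}/\ell,\qquad H:=\mathbf 1_{\zeta+\xi_0+2Q_0}.
$$
Then $F*H=\mu$ on $\zeta+Q_0$, so (A) gives $\mu^2\int_{\zeta+Q_0}\ell\lesssim\mu\int_{\zeta+\xi_0+2Q_0}\ell$. Lemma 3.1 turns this into (B).

Assume (B). Let $Q=[-R,R]^d$ and let $\zeta$ maximize $\ell$ on $Q$. Since $\zeta+Q\subseteq2Q$, Lemma 3.1 gives $\int_Q1/\ell\lesssim1$, uniformly in $R$.

Now let $\ell^m$ satisfy (B). Take $Q=\xi+[-1,1]^d$ and let $-\zeta$ maximize $\ell$ on $Q$. Then $\zeta+Q\subseteq[-2,2]^d$, so the polynomials $p_\xi:=\ell(\xi+\cdot)/\max_Q\ell$ satisfy $\int_{[-1,1]^d}p_\xi^{-m}\lesssim1$. If $\inf_\xi p_\xi(0)=0$, a sequence of them converges to a nonnegative polynomial $p$ with $p(0)=0$. Then $p(\eta)=O(|\eta|^2)$ near the origin. As $2m\ge d$, this contradicts Fatou's lemma. Hence $p_\xi(0)\gtrsim1$, and (4.2) follows by iteration. ∎

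### 4.2 Differential Operators in Two Variables

Let $d=2$ and assume (B). Then $1/\ell\in\mathrm L_1$, property (4.2) holds, and $n:=\deg\ell\ge2$. All our conditions are invariant under linear changes of variables. We may therefore assume that
$$
\ell(x,y)=\prod_{k=1}^n\big(y-\phi_k(x)\big),\qquad |x|\ge x_0,
$$
as in Theorem 3.1, with $x_0$ large. For negative $x$ we have used evenness and set $\phi_k(x):=-\phi_k(-x)$.

Put $\gamma_k:=\operatorname{Re}\phi_k$ and $b_k:=|\operatorname{Im}\phi_k|$. By (4.2) and (3.1),
$$
\prod_k|\gamma_j-\phi_k|\gtrsim\prod_k\big(1+|\gamma_j-\phi_k|\big).
$$
The factor $k=j$ shows that $b_j\gtrsim1$ for every $j$.

For a scale $\rho\ge x_0$ define $\Lambda_j(w):=\prod_k\big(w+|\gamma_j(\rho)-\phi_k(\rho)|\big)$. Each $|\gamma_j-\phi_k|$ is comparable to a power of $x$, so (3.1) gives
$$
\max_{|s|\le w}\ell\big(x,\gamma_j(x)+s\big)\asymp\Lambda_j(w)\qquad\text{for }x\asymp\rho,\ x\ge x_0. \tag{4.3}
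$$

A *tube* is a set
$$
T=\{(x,y):x\in I,\ |y-\gamma_j(x)|\le b_j(x)\},
$$
where $I\subseteq[\rho,2\rho]$ is a closed interval and $\rho\ge x_0$. The main step is to extend (4.1) from parallelograms to these curved sets.

**Lemma 4.1.** *If $d=2$ and* (B) *holds, then for all tubes $T$ and all $\zeta\in\mathbb R^2$,*
$$
\Omega:=\frac{\ell(\zeta)\,|T|}{\max_T\ell\cdot\max_{\zeta+T}\ell}\lesssim1. \tag{4.4}
$$

*Proof.* Suppose that $\Omega\to\infty$ along a sequence of triples $(\zeta,\rho,I)$ with $j$ fixed. Limits below refer to this sequence, and we pass to subsequences freely. Write $\zeta=(u,v)$, $\gamma=\gamma_j$ and $b=b_j(\rho)$. By (4.2) we have $\rho\to\infty$.

After a shear $y\mapsto y-cx$ we may assume that $\gamma(x)=o(x)$. If $\gamma$ is bounded, then $T\subseteq Q:=I\times[-Cb,Cb]$. Lemma 3.1 on vertical lines gives $\max_{\zeta+Q}\ell\lesssim\max_{\zeta+T}\ell$, and (4.1) bounds $\Omega$. Therefore
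$$
\gamma(x)\sim ax^\kappa,\qquad a\ne0,\qquad 1/n\le\kappa<1 .
$$

Put $K:=|I|^2\rho^{\kappa-2}\le\rho^\kappa$. The tube lies in a parallelogram $Q$ over $I$ whose vertical sides have length comparable to $b+K$. By (4.1),
$$
\max_{\zeta+T}\ell=o\Big(\max_{\zeta+Q}\ell\Big). \tag{4.5}
$$
Comparing on vertical lines again, we see that $K/b\to\infty$. In particular $b=o(\rho^\kappa)$ and $|I|\to\infty$. We shall use the functions
$$
D_k(x):=v+\gamma(x)-\phi_k(u+x),\qquad\text{for which}\qquad\ell\big(\zeta+(x,\gamma(x))\big)=\prod_k|D_k(x)| .
$$

*Step 1: $u=o(\rho)$ and $v=o(\rho^\kappa)$.* Fix a small $\theta>0$. One of the two end subintervals of $I$ of length $\theta|I|$, call it $I'$, satisfies $|u+x|\ge|I|/4$ for all $x\in I'$. Choose $3n+1$ equally spaced points spanning $I'$.

Restrict $\ell$ to the line through its maximum point on $\zeta+Q$ that is parallel to the non-vertical sides. By Lagrange interpolation, for all but at most $n$ of the chosen points $x$, its value above $u+x$ is at least $c_\theta\max_{\zeta+Q}\ell$. At each of the remaining points, (3.1) and (4.5) give
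$$
\prod_k|D_k(x)|=o\Big(\prod_k\big(K+|D_k(x)|\big)\Big),
$$
so $D_k(x)=o(K)$ for some $k$. There are at least $2n+1$ such points, so one index $k$ serves three of them.

Apply the mean value theorem for divided differences to $\operatorname{Re}D_k$. It gives $x_1,x_2\in I'$ with $\operatorname{Re}D_k'(x_1)=o(\rho^{\kappa-1})$ and $\operatorname{Re}D_k''(x_2)=o(\rho^{\kappa-2})$. Writing $X_1=u+x_1$ and $X_2=u+x_2$, we obtain
$$
\gamma_k'(X_1)\sim\gamma'(x_1),\qquad\gamma_k''(X_2)\sim\gamma''(x_2). \tag{4.6}
$$
Since $|X_1|\to\infty$, the first relation shows that $\gamma_k'(X)\sim a'|X|^{\kappa'-1}$ as $|X|\to\infty$, with $a'\neq0$ and $\kappa'<1$. Both $x_2/x_1$ and $X_2/X_1$ equal $1+O(\theta)$. Dividing the two relations in (4.6) therefore gives
$$
\frac{\kappa'-1}{X_1}=\big(1+O(\theta)\big)\frac{\kappa-1}{x_1}.
$$
Thus $X_1$ is positive and comparable to $\rho$, and (4.6) forces $\kappa'=\kappa$. It follows that $X_1/x_1=1+O(\theta)$ and $a'=(1+O(\theta))a\kappa$. Hence $u=O(\theta\rho)$. At any of the three points we also have
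$$
v=\gamma_k(u+x)-\gamma(x)+o(K)=O(\theta\rho^\kappa).
$$
The argument applies to every subsequence and every small $\theta$, which proves the claim.

*Step 2: an upper bound for $\ell(\zeta)$.* Put
$$
\sigma:=\max\{|u|/\rho,\ |v|/\rho^\kappa,\ \rho^{-1/n}\},
$$
so that $\sigma\to0$. Let $B_r:=[-r,r]\times[-r^\kappa,r^\kappa]$. For large $r$, Lemma 3.1 and (3.1) give
$$
\max_{B_r}\ell\asymp\prod_k\big(r^\kappa+|\phi_k(r)|\big)\asymp r^\nu
$$
for some $\nu\ge n\kappa$. Since $\zeta\in B_{\sigma\rho}$ and $\sigma\rho\to\infty$,
$$
\ell(\zeta)\lesssim\sigma^{n\kappa}\rho^\nu. \tag{4.7}
$$

*Step 3: a lower bound for $\max_{\zeta+T}\ell$.* Call $k$ a *companion* if $\phi_k(x)\sim ax^\kappa$. The index $j$ is one, because $b=o(\rho^\kappa)$. By the bound on the denominators in Theorem 3.1, each companion satisfies
$$
\gamma_k-\gamma=O(x^{\kappa-1/n}),\qquad\gamma_k'-\gamma'=O(x^{\kappa-1-1/n}). \tag{4.8}
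$$
By Step 1, uniformly on $I$, we have $D_k=o(\rho^\kappa)$ for companions and $|D_k|\gtrsim\rho^\kappa$ for all other indices. Thus $w(x):=\min_k|D_k(x)|$ is attained at a companion and is $o(\rho^\kappa)$. Also $w(x)\gtrsim1$, since every $b_k\gtrsim1$.

We claim that some $x\in I$ satisfies
$$
w(x)\gtrsim\sigma^{n\kappa}|I|\rho^{\kappa-1}. \tag{4.9}
$$
If $\sigma\lesssim\rho^{-1/n}$, the right side is bounded and any $x$ will do. So assume that $\sigma\rho^{1/n}\to\infty$. There are two cases.

- If $u=o(\sigma\rho)$, then $|v|=\sigma\rho^\kappa$. By (4.8), every companion has $|D_k|\gtrsim\sigma\rho^\kappa$ on $I$.
- If $|u|\asymp\sigma\rho$, then (4.8) gives $|\operatorname{Re}D_k'|\asymp\sigma\rho^{\kappa-1}$ on $I$ for every companion. Hence $|D_k|\gtrsim\sigma|I|\rho^{\kappa-1}$ outside a subinterval of length $|I|/(2n)$.

In both cases some $x\in I$ has $w(x)\gtrsim\sigma|I|\rho^{\kappa-1}$. This implies (4.9), because $n\kappa\ge1$.

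Fix such an $x$, and write $w=w(x)=|D_i(x)|$ with $i$ a companion. For every $k$ we have $w\le|D_k(x)|$ and $|\gamma_i(u+x)-\phi_k(u+x)|\le2|D_k(x)|$. Consequently
$$
\max_{\zeta+T}\ell\ge\prod_k|D_k(x)|\gtrsim\Lambda_i(w). \tag{4.10}
$$

*Step 4: a second use of the box condition.* We show that
$$
\rho^{\nu+1-\kappa}\,b\,w\lesssim\Lambda_j(b)\,\Lambda_i(w). \tag{4.11}
$$
We use only that $i,j$ are companions and that $b,w=o(\rho^\kappa)$. By symmetry we may therefore assume that $b\le w$.

For $s_1,s_2\in[1,2]$ put
$$
\xi_1:=(s_1\rho,\gamma_j(s_1\rho)),\qquad\xi_2:=(s_2\rho,\gamma_i(s_2\rho)),\qquad\zeta':=\xi_2-\xi_1 .
$$
In the coordinates $(x/\rho,y/\rho^\kappa)$, the point $\zeta'$ tends to $(s_2-s_1,\,a(s_2^\kappa-s_1^\kappa))$. These limits fill a set with nonempty interior. By Step 2, the polynomials $\rho^{-\nu}\ell(\rho x,\rho^\kappa y)$ converge along a subsequence to a nonzero polynomial. We can thus fix $s_1,s_2$ so that $\ell(\zeta')\gtrsim\rho^\nu$.

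Let $\lambda:=w\rho^{1-\kappa}=o(\rho)$. Both curves have slope $O(\rho^{\kappa-1})$ near $\xi_1$ and $\xi_2$. Hence
$$
E:=\{|x-s_1\rho|\le\lambda,\ |y-\gamma_j(x)|\le b\}\subseteq Q':=\xi_1+[-\lambda,\lambda]\times[-Cw,Cw],
$$
and $|y-\gamma_i(x)|\lesssim w$ on $\zeta'+Q'$. Now (4.1) and (4.3) give $\rho^\nu\lambda b\lesssim\Lambda_j(b)\Lambda_i(w)$, which is (4.11).

Finally, $|T|\asymp|I|b$ and $\max_T\ell\asymp\Lambda_j(b)$. Combining (4.7), (4.10), (4.11) and (4.9), we find
$$
\Omega\lesssim\frac{\sigma^{n\kappa}\rho^\nu|I|\,b}{\Lambda_j(b)\Lambda_i(w)}\lesssim\frac{\sigma^{n\kappa}|I|\rho^{\kappa-1}}{w}\lesssim1 .
$$
This is a contradiction. ∎

We can now prove the main theorem.

**Theorem 4.2.** *Let $d\le2$ and let $\mathbf P$ be any finite vector differential operator with $\inf\ell>0$. The following are equivalent.*

1. *$\mathrm H_{\mathbf P}(\mathbb R^d)$ is an algebra.*
2. *$\ell$ satisfies the box condition* (B).
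3. *$\ell$ satisfies Wermer's condition* (W).
4. *$1/\ell\in\mathrm L_1$ and $\mathcal N_{G^2}(\mathbb R^d)\subseteq\mathcal N_G(\mathbb R^d)$.*

*Proof.* By Theorem 4.1 and (2.1), it remains to show that (B) implies (W). For $d=1$ this follows from Example 2.1, so let $d=2$.

For each $x$ apply Lemma 3.2 on $\mathbb R$ to the polynomial $y\mapsto\ell(x,y)\,\ell(\zeta+(x,y))$. Then use Lemma 3.1 to split the maximum of this product. The substitution $\xi\mapsto-\zeta-\xi$ exchanges the two factors, so it suffices to treat the roots of the first. Thus the integral in (W) is at most a constant times
$$
\int_{\mathbb R}\ \sum_{z:\ \ell(x,z)=0}\frac{\ell(\zeta)\,|J_z|}{\max_{y\in J_z}\ell(x,y)\cdot\max_{y\in J_z}\ell(\zeta+(x,y))}\,dx,
$$
where $J_z$ has centre $\operatorname{Re}z$ and radius $|\operatorname{Im}z|$.

The range $|x|\le x_0$ contributes $O(1)$ by (4.2). The range $x\le-x_0$ becomes the range $x\ge x_0$ when $\zeta$ is replaced by $-\zeta$. So fix $j$ and put
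$$
\Gamma(x,s):=\big(x,\gamma_j(x)+sb_j(x)\big),\qquad\omega_j(x):=\frac{b_j(x)}{\max_{|s|\le1}\ell(\Gamma(x,s))}.
$$
We must bound, uniformly in $\zeta$,
$$
\int_{x_0}^\infty\frac{\ell(\zeta)\,\omega_j(x)}{\max_{|s|\le1}\ell(\zeta+\Gamma(x,s))}\,dx. \tag{4.12}
$$
By (3.1), $\omega_j(x)\asymp x^{-1-\beta}$ for some $\beta$. Since $2\omega_j(x)\le\int dy/\ell(x,y)$ and $1/\ell\in\mathrm L_1$, we have $\beta>0$.

Let $q=q_j$. Delete the negative powers of $t$ from $\Gamma(t^q,s)$. This gives a polynomial map $\widetilde\Gamma(t,s)$, which stays within bounded distance of $\Gamma(t^q,s)$ for $t\ge x_0^{1/q}$ and $|s|\le1$. Define
$$
g(t):=\int_{-1}^1\ell\big(\zeta+\widetilde\Gamma(t,s)\big)\,ds .
$$
This is a positive polynomial whose degree is bounded independently of $\zeta$. By (4.2) and Lemma 3.1,
$$
g(0)\asymp\ell(\zeta),\qquad g(x^{1/q})\asymp\max_{|s|\le1}\ell(\zeta+\Gamma(x,s))\quad(x\ge x_0).
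$$

Split (4.12) into dyadic intervals $[\rho,2\rho]$. Call such an interval *regular* if no root $z$ of $g$ has $\frac12\rho^{1/q}\le|z|\le4\rho^{1/q}$. On a regular interval, $|x^{1/q}-z|\ge|z|/2$ for every root, so $g(x^{1/q})\gtrsim g(0)$. The regular intervals therefore contribute at most a constant times $\int_{x_0}^\infty x^{-1-\beta}dx$.

The number of other intervals is bounded independently of $\zeta$. On each of them apply Lemma 3.2 to $g$ in the variable $t=x^{1/q}$, noting that $dx/dt$ is constant there up to a factor $2$. This bounds the contribution by boundedly many terms
$$
\frac{\ell(\zeta)\,\omega_j(\rho)\,|I|}{\max_{\zeta+T}\ell},
$$
where $T$ is the tube over a subinterval $I\subseteq[\rho,2\rho]$. Each term is comparable to a ratio $\Omega$, and so is $O(1)$ by Lemma 4.1. ∎

**Remark 4.1.** The last proof used only (4.2), (4.4) and the limits $x\,\omega_j(x)\to0$. Together these are therefore another equivalent condition. They involve no integration, since $|T|\asymp|I|b_j(\rho)$.

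### 4.3 Partial Derivatives in $d$ Variables

Let $\mathcal A\subset\mathbb N_0^d$ be finite with $0\in\mathcal A$. Take $\mathbf P=(D^\alpha)_{\alpha\in\mathcal A}$, so that $\ell(\xi)=\sum_{\alpha\in\mathcal A}\xi^{2\alpha}$. The support function of the Newton polytope is
$$
h(\mathbf a):=\max_{\alpha\in\mathcal A}\alpha\cdot\mathbf a,\qquad\mathbf a\in\mathbb R^d .
$$
Write $\vee$ and $\wedge$ for the coordinatewise maximum and minimum, and $\Sigma(\mathbf a):=a_1+\dots+a_d$.

**Definition 4.2.** The *excess* of $\mathcal A$ is the function
$$
\Theta(\mathbf a,\mathbf b):=h(\mathbf a)+h(\mathbf b)-h(\mathbf a\vee\mathbf b)-\tfrac12\Sigma(\mathbf a\wedge\mathbf b),\qquad\mathbf a,\mathbf b\in\mathbb R^d.
$$

**Theorem 4.3.** *For $\mathbf P=(D^\alpha)_{\alpha\in\mathcal A}$ in any dimension, the following are equivalent.*

1. *$\mathrm H_{\mathbf P}(\mathbb R^d)$ is an algebra.*
2. *$\ell$ satisfies* (B).
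3. *$\Theta\ge0$, and for all $\mathbf a,\mathbf c\in\mathbb R^d$ there is at most one $\mathbf b$ with $\mathbf a\vee\mathbf b=\mathbf c$ and $\Theta(\mathbf a,\mathbf b)=0$.*

*Proof.* Put $R_{\mathbf a}:=\{\xi:2^{a_i-1}<|\xi_i|\le2^{a_i}\text{ for all }i\}$. On this set $\ell\asymp4^{h(\mathbf a)}$. The implication $1\Rightarrow2$ is part of Theorem 4.1.

$2\Rightarrow3$. Given $\mathbf a\le\mathbf c$, apply (B) with
$$
Q=\prod_i[2^{c_i}-2^{a_i},2^{c_i}],\qquad\zeta=-(2^{c_1},\dots,2^{c_d}).
$$
This gives $4^{h(\mathbf c)}\int_Q1/\ell\lesssim4^{h(\mathbf a)}$. If $\mathbf a\vee\mathbf b=\mathbf c$, then $|Q\cap R_{\mathbf b}|\ge2^{\Sigma(\mathbf a\wedge\mathbf b)-d}$. For any family of such $\mathbf b$ with mutual distances at least $1$ in the maximum norm, the sets $R_{\mathbf b}$ are disjoint. Hence
$$
\sum_{\mathbf b}4^{-\Theta(\mathbf a,\mathbf b)}\lesssim1. \tag{4.13}
$$
Since $\Theta$ is positively homogeneous, a single term already shows that $\Theta\ge0$.

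The set $\{\mathbf b:\mathbf a\vee\mathbf b=\mathbf c\}$ is convex. On it $\mathbf a\wedge\mathbf b=\mathbf a+\mathbf b-\mathbf c$, so $\Theta(\mathbf a,\cdot)$ is convex there. Two zeros would thus give a segment of zeros. Dilating $\mathbf a$, $\mathbf c$ and this segment would produce arbitrarily many terms equal to $1$ in (4.13), which is impossible.

$3\Rightarrow1$. By duality, (A) follows if we bound
$$
S:=\iint\Big(\frac{\ell(\xi+\eta)}{\ell(\xi)\ell(\eta)}\Big)^{1/2}F(\xi)H(\eta)U(\xi+\eta)\,d\xi\,d\eta
$$
for nonnegative $F,H,U$ of $\mathrm L_2$-norm one. For $\mathbf a\in\mathbb Z^d$ let $F_{\mathbf a}$ be the norm of $F$ in $\mathrm L_2(R_{\mathbf a})$, and define $H_{\mathbf b}$ and $U_{\mathbf c}$ likewise.

Consider the part of $S$ where $\xi\in R_{\mathbf a}$, $\eta\in R_{\mathbf b}$ and $\xi+\eta\in R_{\mathbf c}$. Apply Young's inequality one coordinate at a time, placing the function with the shortest support in $\mathrm L_1$. This part is then at most a constant times
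$$
2^{h(\mathbf c)-h(\mathbf a)-h(\mathbf b)+\frac12\Sigma(\mathbf a\wedge\mathbf b\wedge\mathbf c)}F_{\mathbf a}H_{\mathbf b}U_{\mathbf c}.
$$
It vanishes unless, for each $i$, the two largest of $a_i,b_i,c_i$ differ by at most $1$. Writing $\mathbf c=(\mathbf a\vee\mathbf b)-\mathbf e$, we then have
$$
e_i\ge-1,\qquad\min(a_i,b_i,c_i)\le\min(a_i,b_i)-e_i+1,\qquad h(\mathbf c)\le h(\mathbf a\vee\mathbf b)+O(1).
$$
The resulting factors $2^{-\Sigma(\mathbf e)/2}$ are summable. It therefore suffices to prove, for nonnegative sequences on $\mathbb Z^d$ whose squares sum to one, that
$$
\sum_{\mathbf a,\mathbf b\in\mathbb Z^d}2^{-\Theta(\mathbf a,\mathbf b)}F_{\mathbf a}H_{\mathbf b}U_{\mathbf a\vee\mathbf b}\lesssim1. \tag{4.14}
$$

Cover $\mathbb R^{2d}$ by finitely many closed rational polyhedral cones on which $\Theta$ is linear and no $a_i-b_i$ changes sign. Fix one such cone $\mathcal C$. For $z=(\mathbf a,\mathbf b)$ put $\pi_1z=\mathbf a$ and $\pi_2z=\mathbf b$. On $\mathcal C$ we have $\mathbf a\vee\mathbf b=\pi_3z$, where the linear map $\pi_3$ takes certain coordinates from $\mathbf a$ and the others from $\mathbf b$.

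Let $Z$ be the linear span of the face $\mathcal C_0:=\mathcal C\cap\{\Theta=0\}$. Each of finitely many generators of $\mathcal C$ either lies in $Z$ or has $\Theta>0$. Hence
$$
\Theta(z)\gtrsim\operatorname{dist}(z,Z),\qquad z\in\mathcal C. \tag{4.15}
$$

We claim that the subspaces $Z_k:=Z\cap\ker\pi_k$, $k=1,2,3$, are linearly independent. Suppose that $z_1+z_2+z_3=0$ with $z_k\in Z_k$, and write $z_1=(0,\mathbf b')$ and $z_2=(\mathbf a',0)$. The vectors $\pi_3z_1$ and $\pi_3z_2$ have disjoint supports and sum to zero, so both vanish. Take $(\mathbf a,\mathbf b)$ in the relative interior of $\mathcal C_0$. For small $\tau$, the point $(\mathbf a,\mathbf b+\tau\mathbf b')$ lies in $\mathcal C_0$ and has the same image under $\pi_3$. Condition 3 gives $\mathbf b'=0$. Since $\Theta$ is symmetric, $\mathbf a'=0$ as well, and the claim follows.

Write $Z=Z_0\oplus Z_1\oplus Z_2\oplus Z_3$, and extend the three sequences by zero to $\mathbb R^d$. On a translate of $Z$ use the corresponding coordinates $(z_0,z_1,z_2,z_3)$. The map $\pi_k$ does not depend on $z_k$ and is injective in the other three variables. For fixed $z_0$ apply the Loomis–Whitney inequality [11] for counting measure,
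$$
\sum f_1(z_2,z_3)f_2(z_1,z_3)f_3(z_1,z_2)\le\|f_1\|_2\|f_2\|_2\|f_3\|_2,
$$
and then apply the Cauchy–Schwarz inequality in $z_0$. We find that the sum of $F_{\pi_1z}H_{\pi_2z}U_{\pi_3z}$ over any translate of $Z$ is at most $1$.

Since $Z$ is rational, $\mathbb Z^{2d}$ projects to a lattice in $\mathbb R^{2d}/Z$. By (4.15), the factor $2^{-\Theta}$ on $\mathcal C$ is bounded by an exponentially decreasing function on this lattice. Summing over the lattice and over the cones proves (4.14). ∎

### 4.4 Powers of a Differential Operator

Let $\mathbf P^{(m)}$ be the vector of all products $P_{j_1}\cdots P_{j_m}$. It corresponds to the operator $L^m$ and the symbol $\ell^m$. The Sobolev splines arise in this way from $L=\sigma^2\mathrm{Id}-\Delta$.

Consider the condition that, for some $\varepsilon>0$, all $\zeta\in\mathbb R^d$ and all line segments $J$, single points included,
$$
(1+|J|)^{\varepsilon}\,\ell(\zeta)\lesssim\max_{\xi\in J}\ \ell(\xi)\,\ell(\zeta+\xi). \tag{S}
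$$

**Theorem 4.4.** *Let $d$ and $\mathbf P$ be arbitrary, with $\inf\ell>0$. If* (S) *holds, then $\ell^m$ satisfies* (W) *for every $m>2d/\varepsilon$. If* (S) *fails for every $\varepsilon>0$, then $\ell^m$ violates* (B) *for every $m\ge d/2$. Hence, for all sufficiently large $m$, the space $\mathrm H_{\mathbf P^{(m)}}(\mathbb R^d)$ is an algebra if and only if* (S) *holds.*

*Proof.* Suppose that $\ell^m$ satisfies (B) with $m\ge d/2$. Apply (4.1) for $\ell^m$ to a box $E=Q$ around $J$ with side lengths $1+|J|,1,\dots,1$. By (4.2), the maxima over $Q$ and $\zeta+Q$ may be replaced by those over $J$ and $\zeta+J$. Lemma 3.1 on $J$ then gives (S) with $\varepsilon=1/m$.

Conversely, assume (S), and put $r(\xi):=\ell(\xi)\ell(\zeta+\xi)/\ell(\zeta)$. Taking $J$ to be a point shows that $r\gtrsim1$, and this implies (4.2). For $\lambda\ge1$ let $E_\lambda:=\{r\le\lambda\}$. We have $r\lesssim\lambda$ within distance $1$ of $E_\lambda$. By (S), this neighbourhood contains no segment of length $D:=C\lambda^{1/\varepsilon}$, if $C\geq1$ is large enough.

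Consider a smooth arc of length $D$ in $E_\lambda$. If its unit tangent had total variation at most $1/D$, its initial tangent segment of length $D$ would lie within distance $1$ of the arc. So the variation exceeds $1/D$. The curves in Theorem 3.2 therefore have length $O(D^2)$.

It follows that $E_\lambda$ has boundedly many components, each of diameter $O(D^2)$. Thus $|E_\lambda|\lesssim\lambda^{2d/\varepsilon}$, uniformly in $\zeta$. Summing over dyadic $\lambda$ gives $\int r^{-m}\lesssim1$ for $m>2d/\varepsilon$, which is (W) for $\ell^m$. ∎

## 5 Examples of Algebras and Non-Algebras Generated by Differential Operators

### 5.1 Two-Dimensional Cases

**Example 5.1 (The Airy operator).** Let $\mathbf P=(\mathrm{Id}-\partial_1^2,\ \partial_2+\partial_1^3)^T$, so that
$$
\ell(x,y)=(1+x^2)^2+(y-x^3)^2,\qquad\int_{\mathbb R^2}1/\ell=\pi^2 .
$$
The space $\mathrm H_{\mathbf P}(\mathbb R^2)$ has a reproducing kernel, but it is not an algebra. To see this, take
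$$
Q=\{(R+s,\ R^3+3R^2s+t):|s|\le R^{1/2},\ |t|\le R^2\},\qquad\zeta=-(2R,2R^3).
$$
Then $\ell\lesssim R^4$ on $Q$ and on $\zeta+Q=-Q$, while $\ell(\zeta)\ge R^6$. So (4.1) would require $R^{6+5/2}\lesssim R^8$.

On the other hand, $\mathrm H_{\mathbf P^{(2)}}(\mathbb R^2)$ is an algebra. Let $\xi$ and $\eta=\zeta+\xi$ have first coordinates $x$ and $x'$, with $|x|\le|x'|$, say. The identity $(x'-x)^3=x'^3-x^3-3xx'(x'-x)$ gives $\ell(\zeta)\lesssim\ell(\xi)+(1+x^2)\ell(\eta)$. Hence
$$
\frac{\ell(\zeta)^2}{\ell(\xi)^2\ell(\eta)^2}\lesssim\frac1{\ell(\xi)}+\frac1{\ell(\eta)},
$$
and $\ell^2$ satisfies (W).

### 5.2 $d$-Dimensional Cases

**Example 5.2 (Mixed derivatives).** Let $\mathcal A\subset\mathbb N_0^3$ consist of all $\alpha$ with $\alpha\le(2,2,0)$ or $\alpha\le(1,1,1)$. Then $\ell\ge\prod_i(1+\xi_i^2)$, so there is a reproducing kernel. However,
$$
\Theta\big((1,0,1),(0,1,1)\big)=2+2-4-\tfrac12<0,
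$$
and the space is not an algebra.

**Example 5.3 (An algebra that violates Wermer's condition).** Let $\mathcal A\subset\mathbb N_0^3$ consist of all multi-indices lying coordinatewise below one of the generators
$$
(6,0,0),\qquad(0,6,0),\qquad(5,5,0),\qquad(2,2,1).
$$
We verify condition 3 of Theorem 4.3. Replacing the negative coordinates of $\mathbf a$ and $\mathbf b$ by zero strictly decreases $\Theta$, if there are any. So let $\mathbf a,\mathbf b\ge0$. Put $\mathbf c=\mathbf a\vee\mathbf b$, and let $\alpha$ be a generator with $h(\mathbf c)=\alpha\cdot\mathbf c$.

Suppose first that $\alpha=(2,2,1)$, or that $\alpha\cdot\mathbf c$ equals $\alpha\cdot\mathbf a$ or $\alpha\cdot\mathbf b$. Then $h(\mathbf a)+h(\mathbf b)-h(\mathbf c)\ge\Sigma(\mathbf a\wedge\mathbf b)$. So $\Theta\ge0$, and equality forces $\mathbf b=\mathbf c-\mathbf a$.

Otherwise $\alpha=(5,5,0)$. After possibly exchanging the first two coordinates, we have $a_1>b_1$ and $b_2>a_2$. Then
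$$
h(\mathbf a)\ge\tfrac34(6a_1)+\tfrac14(2a_1+2a_2+a_3)=5a_1+\tfrac12a_2+\tfrac14a_3 ,
$$
and likewise $h(\mathbf b)\ge5b_2+\frac12b_1+\frac14b_3$. Hence $\Theta\ge\frac14|a_3-b_3|\ge0$. If $\Theta=0$, then $b_3=a_3$ and $2b_1+b_3=4b_2$. Together with $b_2=c_2$, these equations determine $\mathbf b$.

For given $\mathbf a$ and $\mathbf c$, the set of zeros $\mathbf b$ is therefore finite. It is also convex, so it has at most one point. Thus $\mathrm H_{\mathbf P}(\mathbb R^3)$ is an algebra.

Now take $\zeta=(-R,R,0)$ and $\xi=(R+s_1,s_2,s_3)$, where
$$
R^{18/5}\le s_3\le R^4,\qquad|s_1|,|s_2|\le R^2s_3^{-1/2}.
$$
Here $1\le R^2s_3^{-1/2}\le R^{1/5}$. It follows that $\ell(\xi)\lesssim R^{12}$ and $\ell(\zeta+\xi)\lesssim R^{12}$, while $\ell(\zeta)\ge R^{20}$. The integral in (W) is thus at least a constant times
$$
R^{-4}\int_{R^{18/5}}^{R^4}\frac{R^4}{s_3}\,ds_3=\tfrac25\log R .
$$
So (W) fails, and $\mathcal N_{G^2}\not\subseteq\mathcal N_G$.

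For $d>3$ use $\mathcal A\times\{0,1\}^{d-3}$. Each new coordinate adds $\frac12|\min(a_i,b_i)|$ to $\Theta$, so condition 3 persists. The integral in (W) factorizes and remains unbounded. Therefore *Wermer's condition characterizes the algebras among the spaces $\mathrm H_{\mathbf P}(\mathbb R^d)$ if and only if $d\le2$.*

**Example 5.4 (The box condition is not always sufficient).** Let $d=14$ and $q(\xi):=\xi_1^2-\xi_2^2-\dots-\xi_{14}^2$. Consider
$$
\ell:=\big((1+|\xi|^2)^3+q^4\big)^3 .
$$
This symbol belongs to $\mathbf P^{(3)}$, where $\mathbf P$ consists of $(\mathrm{Id},\nabla)^{(3)}$ and the square of the wave operator. Note that $\ell\ge(1+|\xi|^2)^9$, so $1/\ell\in\mathrm L_1$.

We first check (B). Write $\max_{\zeta+Q}\ell=s^{24}$. For $\eta\in\zeta+Q$ we then have $|q(\eta)|\le s^2$ and $|\eta|\le s^{4/3}$. Taking second differences gives $|q|\le2s^2$ on the centred copy $Q_0$ of $Q$. So $Q_0\cap\{\xi_1=0\}$ lies in the ball of radius $\sqrt2s$. If $\xi^*$ maximizes the first coordinate on $Q_0$, this section contains $\frac12\big(\xi-(\xi_1/\xi_1^*)\xi^*\big)$ for every $\xi\in Q_0$. Thus $Q$ lies within distance $3s$ of a line, and
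$$
\int_Q(1+|\xi|)^{-6}\,d\xi\lesssim s^8 .
$$
With $\eta=\zeta+\xi$ we have $\ell(\zeta)\lesssim\ell(\xi)+\ell(\eta)+|\xi|^{12}|\eta|^{12}$. Also $|Q|\le s^{24}\int1/\ell$. Therefore
$$
\ell(\zeta)\int_Q\frac1\ell\lesssim|Q|+s^{24}+s^{16}\int_Q(1+|\xi|)^{-6}\,d\xi\lesssim s^{24},
$$
which is (B).

To see that (A) fails, put
$$
E_\pm:=\{\xi:|\xi-R(1,\pm1,0,\dots,0)|\le R/10,\ |q(\xi)|\le R^{3/2}\}.
$$
Then $|E_\pm|\asymp R^{27/2}$, and $\ell\lesssim R^{18}$ on $E_\pm$. The set $E_++E_-$ lies in a ball of radius $R/5$ on which $\ell\gtrsim R^{24}$. By the Cauchy–Schwarz inequality,
$$
\int(\mathbf 1_{E_+}*\mathbf 1_{E_-})^2\gtrsim R^{-14}|E_+|^2|E_-|^2 .
$$
So (A) would require $R^{37}\lesssim R^{36}$.

## 6 Extensions and Future Works

For $d\ge3$, Theorems 4.3 and 4.4 leave open the low powers of operators that are not built from partial derivatives. Examples 5.3 and 5.4 show that, in general, the algebra property lies strictly between (W) and (B). A complete criterion must detect the interaction of two curved valleys of the symbol, as in Example 5.4. We do not know the least dimension in which (B) fails to be sufficient; it lies between $3$ and $14$.

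The definition in [20] also allows countably many operators, and so includes the space of the Gaussian $\Phi$. That space is not an algebra, since it contains $\Phi$ but not $\Phi^2$. Our proofs depend on a bound for the degree of $\ell$, and we leave the countable case open.
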